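# The Prediction Head as a Deflation Mechanism in Non-contrastive Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Li proved that a trainable, identity-initialized prediction head lets a nonlinear network with two neurons learn one strong and one weak feature. We show that the same algorithm learns many features. With $m$ neurons and $k\ge m$ features, stochastic gradient descent (SGD) from random initialization sends the neurons to $m$ distinct features and returns the head to the identity. The width $m$ can be of order $\log d/\log\log d$ in dimension $d$, and no gap between feature strengths is needed. We also show that the head must be trained slowly. In the original two-feature model with a fixed ratio $\kappa$ of head to encoder learning rate, the probability of dimensional collapse tends to $\frac1\pi\arctan\sqrt{\kappa/3}$. For equal learning rates this is $1/6$.

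## 1 Introduction

Non-contrastive methods such as BYOL [1] and SimSiam [2] align two views of a sample and use no negative pairs. A network whose neurons all compute the same feature can minimize their objective. Whether training avoids this *dimensional collapse* is therefore a question about the trajectory.

Wen and Li [3] answered it for a cubic network with batch normalization (BN), stop-gradient and a trainable linear head. They identified a *substitution effect*, in which one neuron borrows the strong feature from the other through the head, and an *acceleration effect*, in which the borrowing neuron then learns the weak feature. Their theorem assumes two neurons, two features, a large strength gap and a slow head. It thus shows that the representation has rank above one, and leaves two questions open.

> **Our questions.** Does the head give a full-rank representation when many neurons compete for many features? Is a slow head necessary?

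**Our contributions.** The answer to both is yes.

- With $m=k$, the unmodified algorithm learns every feature. The features may have equal or very different strengths and frequencies (Theorem 3.1).
- For two features and any fixed learning-rate ratio, we compute the limiting probability of collapse, and it is positive (Theorem 3.2).

> **The mechanism.** Each neuron that has not yet learned a feature uses its row of the head to cancel its gradient along *all* features learned so far. It then competes only for the remaining ones. The same head entries pass gradient back to the learned neurons, and can pull them off their features if the head is fast.

### 1.1 Comparison to Similar Studies

To our knowledge, [3] is the strongest earlier end-to-end guarantee in this setting.

| | Wen and Li [3] | This paper |
|---|---|---|
| Neurons and features | $m=k=2$ | $m\le k$, with $m$ up to $c\log d/\log\log d$ |
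| Strength gap | $\mathrm{polylog}(d)$ | none required |
| Ratio $\kappa$, for fixed $k$ | at most $1/\mathrm{polylog}(d)$ | may tend to $0$ arbitrarily slowly |
| Constant $\kappa$, $m=k=2$ | not covered | exact collapse probability |
| Final norm of a neuron | $\Theta(1)$ | $1+o(1)$ |

The analyses in [4, 5, 6, 7] allow many dimensions but use linear encoders. Arbel, Terver and Ponce [8] treat nonlinear encoders in function space with an optimal regularized predictor. They prove convergence and classify the stable equilibria, but these include collapsed ones. De Melo Costa et al. [9] linearize the dynamics near the trivial solution. None of these works determines what a randomly initialized nonlinear network learns when its head is trained along with it.

## 2 Problem Setup

**Definition 2.1 (data).** Let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal, with span $\mathcal V$. A sample has an even number $P$ of patches. Independently draw an index $\ell$ with probability $\pi_\ell$, a uniform sign $z$, a set $\mathcal S\subset[P]$ of fixed size $P_0\in[2,P)$, and i.i.d. noise vectors $\xi_p\in\mathcal V^\perp$. Put $X_p=z\alpha_\ell v_\ell$ for $p\in\mathcal S$ and $X_p=\xi_p$ otherwise.

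**Assumption 2.2 (noise).** For unit $u\in\mathcal V^\perp$, $\mathbb E\langle u,\xi\rangle^3=0$ and $\mathbb E\langle u,\xi\rangle^6=\sigma^6=\Theta(1)$. Also $P$, $\alpha_\ell$ and $\mathbb E\|\xi\|^{12}$ are at most $\mathrm{poly}(d)$.

For $k=2$ this is the model of [3]. We have made explicit the moment conditions that center the outputs and make batch gradients concentrate.

### 2.1 Learner Network

The encoder has neurons $f_j(X)=\sum_p\langle w_j,X_p\rangle^3$ for $j\in[m]$. The online outputs are $F_j=\sum_iE_{ji}f_i$, where the head $E$ has its diagonal fixed at $1$.

### 2.2 Training Algorithm

A uniformly random half $\mathcal P$ of the patches forms the view $X^{(1)}$, and the other half forms $X^{(2)}$. Each step draws $N$ fresh samples and takes a gradient step on the batch average of
$$\sum_j\Big(\mathsf{BN}[F_j(X^{(1)})]-\mathsf{StopGrad}\,\mathsf{BN}[f_j(X^{(2)})]\Big)^2 .$$
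Here $\mathsf{BN}$ subtracts the batch mean and divides by the batch standard deviation. Initially $w_j\sim\mathcal N(0,I_d/d)$ independently and $E=I$. The learning rate is $\eta$ for the $w_j$ and $\kappa\eta$ for the off-diagonal entries of $E$. We write $\mathcal L$ for the population loss and $\mathsf{OPT}$ for its minimum.

With $\mu=\mathbb E|\mathcal S\cap\mathcal P|^2$, define the *strength* $a_\ell>0$ of feature $\ell$ by
$$a_\ell^2=\frac{2\mu\,\pi_\ell\,\alpha_\ell^6}{(P-P_0)\sigma^6}.$$

## 3 Statements of Main Results

Fix any $D\ge4$. Throughout, $d$ is large, $\eta\le d^{-C_D}$ and $N\ge d^{C_D}/\eta$. The constant $C_D$ depends only on $D$ and the polynomial bounds in Assumption 2.2. The number of iterations is $T$.

**Theorem 3.1 (learning many features).** There are absolute constants $c_0,C>0$ with the following property. Let $2\le m\le k$, $M\ge1$ and $0<\kappa\le M^{-6}$. Put
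$$\Lambda=\max\{\log d,\ M,\ k,\ 1/\kappa,\ \max_\ell a_\ell,\ \max_\ell 1/a_\ell\},$$
and assume $\Lambda^m\le d^{c_0}$. With probability at least $1-Ck^3/M$, there are **distinct** indices $\ell_1,\dots,\ell_m$ and signs $\varsigma_j$ such that, whenever $\Lambda^Cd^2\le\eta T\le d^D$,
$$\|w_j-\varsigma_jv_{\ell_j}\|\le\frac{M^3}{\sqrt d},\qquad |\mathbf{Corr}(f_i,f_j)|\le\frac{\Lambda^C}{d^{3/2}}\quad(i\ne j),$$
$$\|E-I\|_F+(\mathcal L-\mathsf{OPT})\le\Lambda^C(\eta T)^{-3/2}.$$
If also $a_\ell>M^4a_{\ell+1}$ for all $\ell$, the features learned are $v_1,\dots,v_m$.

When $\Lambda=\mathrm{polylog}(d)$, one can take $m=k$ of order $\log d/\log\log d$. For fixed $m$, the strengths can differ by a small power of $d$. The regime of [3] is the case $m=k=2$, $\Lambda=2^{\mathrm{polyloglog}(d)}$, $M=\min\{\log d,\kappa^{-1/6}\}$.

The next theorem shows that no constant $\kappa$, however small, gives success with probability $1-o(1)$.

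**Theorem 3.2 (collapse with a fast head).** Let $m=k=2$, $a_1/a_2\to\infty$ and $a_\ell^{\pm1}\le d^{o(1)}$. Fix $\kappa>0$ and put $p(\kappa)=\frac1\pi\arctan\sqrt{\kappa/3}$. Each statement below holds simultaneously for all $T$ with $d^3\le\eta T\le d^D$.

1. With probability $1-p(\kappa)+o(1)$, the neurons are within $(\log d)^3/\sqrt d$ of distinct features, up to sign.
2. With probability $p(\kappa)+o(1)$, we have $|\mathbf{Corr}(f_1,f_2)|\ge1-d^{-\Omega(1)}$ and $\mathcal L\le\mathsf{OPT}+d^{-\Omega(1)}$.

Wen and Li conjectured that $\kappa=1$ can be handled after changing the noise assumptions. Theorem 3.2 shows that some change is necessary. It does not decide their conjecture.

## 4 The Phases of the Learning Process

Times in this section are values of $\eta T$, up to powers of $\Lambda$.

**Phase I.** Each overlap $b=\langle w_j,v_\ell\rangle$ grows like a solution of $b'\propto b^5$. After time $d^2$, one overlap escapes.

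**The burst phases.** The escaping neuron quickly aligns with its feature and sheds its noise. Its row of the head returns close to the corresponding row of $I$.

**The waiting phases.** The remaining neurons substitute all learned features, while their other overlaps keep growing. The next overlap escapes within time $d^{13/8}$.

Two difficulties appear here that are absent for two neurons. First, several rows of the head borrow the same neurons and change their norms, so the rows interact. An energy estimate shows that they stay near a joint equilibrium. Second, two neurons might escape along the same feature at nearly the same time. Their speeds depend on the whole history, so gaps between the initial overlaps do not rule this out. We reduce training to an explicit race and show that the race has no near-ties.

**The end phase.** After $m$ bursts, the noise and the off-diagonal entries of the head decay.

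## 5 Additional Related Work

The model and the two effects are due to [3]. Our conservation law is a balancedness identity of the kind found in [10] and, for linear non-contrastive models, in [4]. Its sum over neurons appears in [3]. Sequential recovery by deflation or greedy matching is known in tensor problems [11, 12, 13], where the target is fixed. Lemma B.1 uses the extremal-ratio argument familiar from matrix scaling, and Lemma B.2 uses the leave-one-out idea of the isolation lemma [14].

## 6 Conclusion and Discussion

A slowly trained head acts as a deflation step, and a fast one causes collapse with positive probability. We have not treated $m>k$ or polynomial width. The main obstacle to polynomial width is that our comparison with the race loses a factor $\Lambda^{O(1)}$ in each round. The powers of $M$ are not optimized.

# Appendix: The Proofs

Put $\varepsilon=d^{-1/2}$. We write $X\lesssim Y$ for $X\le\Lambda^CY$, and use $\asymp$ and $O_\Lambda$ accordingly. The symbol $\delta$ denotes a nonnegative quantity at most $\varepsilon^c$, and $X=Y\pm\delta$ means $|X-Y|\le\delta$. The constants $c,C>0$ may change between lines but never depend on the round. We choose $c_0$ last, so that $\Lambda^{Cm}\delta$ is again of the form $\delta$. We may assume $M\ge Ck^3$.

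The hypothesis $\kappa\le M^{-6}$ is used only at the end of Lemma F.2. Everything else needs only $\kappa=O(1)$.

## A Notations and Gradients

Write $|\cdot|$ for norms and $P_x^\perp$ for the projection orthogonal to $x$. Let $b_{j\ell}=\langle w_j,v_\ell\rangle$, let $u_j$ be the component of $w_j$ in $\mathcal V^\perp$, and let $\rho_j=|u_j|$.

Put $\phi(u)=\langle u,\xi\rangle^3/\sigma^3\in L^2$. By polarization, the sixth moments of $\xi$ are those of a spherical Gaussian. With $\theta=\cos\angle(u,\tilde u)$, this gives
$$\langle\phi(u),\phi(\tilde u)\rangle=|u|^3|\tilde u|^3\,\frac{3\theta+2\theta^3}5,\qquad |D\phi(u)z|^2=\frac95|u|^4\Big(|z|^2+4\big\langle\tfrac u{|u|},z\big\rangle^2\Big).\tag{A.1}$$

Represent neuron $j$ by $f_j=(s_j,\phi_j)\in\mathbb R^k\oplus L^2$, where $s_{j\ell}=a_\ell b_{j\ell}^3$ and $\phi_j=\phi(u_j)$. Write $F_j=\sum_iE_{ji}f_i=(S_j,\Phi_j)$. The outputs have mean zero and the two views have independent noise. Expanding second moments therefore gives
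$$\mathcal L=2m-2\chi\sum_j\frac{\langle F_j,s_j\rangle}{|F_j||f_j|},\qquad \chi=\frac{\mathbb E\,|\mathcal S\cap\mathcal P||\mathcal S\setminus\mathcal P|}{\mu}\in[\tfrac13,1].$$
In particular $\mathsf{OPT}=2m(1-\chi)$. Under stop-gradient only $F_j$ is differentiated. Define
$$\gamma_j=\frac1{|F_j||f_j|},\quad c_j=\frac{\langle F_j,s_j\rangle}{|F_j|^2},\quad\lambda_j=\gamma_jc_j,\quad g_j=\gamma_j(s_j-c_jF_j)=(\hat g_j,-\lambda_j\Phi_j).$$
Then $g_j\perp F_j$ and $|g_j|\le\gamma_j|s_j|$. The coordinates of $\hat g_j$ are written $g_{j\ell}$. In the time $t=2\chi\eta T$, the population dynamics are
$$E_{ji}'=\kappa\langle g_j,f_i\rangle\ \ (i\ne j),\qquad \Big(\frac1{b_{i\ell}}\Big)'=-3a_\ell\sum_jE_{ji}g_{j\ell},\qquad u_i'=-\sum_j\lambda_jE_{ji}D\phi(u_i)^*\Phi_j.\tag{A.2}$$

**Lemma A.1 (identities).** Let $V_j=\rho_j^2/3+\kappa^{-1}\sum_{i\ne j}E_{ji}^2$. Then
$$|w_j|^2+\frac3\kappa\sum_{i\ne j}(E_{ji}^2-E_{ij}^2)\ \text{ is constant},\tag{A.3}$$
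$$V_j'=-\frac{2|g_j|^2}{\gamma_j}-2\sum_{i\ne j}\lambda_iE_{ij}\langle\Phi_i,\phi_j\rangle,\qquad\Big(\sum_j\rho_j^2\Big)'=-6\sum_j\lambda_j|\Phi_j|^2,\tag{A.4}$$
$$\hat g_j=\gamma_jP_{S_j}^\perp s_j+\lambda_j|\Phi_j|^2S_j/|S_j|^2\qquad(S_j\neq0).\tag{A.5}$$

*Proof.* Homogeneity gives $(|w_j|^2)'=6\sum_iE_{ij}\langle g_i,f_j\rangle$ and $(\rho_j^2)'=-6\sum_i\lambda_iE_{ij}\langle\Phi_i,\phi_j\rangle$. Since $g_j\perp F_j$, we have $\big(\sum_{i\ne j}E_{ji}^2\big)'=-2\kappa\langle g_j,f_j\rangle$, $\langle g_j,s_j\rangle=|g_j|^2/\gamma_j$ and $\langle\hat g_j,S_j\rangle=\lambda_j|\Phi_j|^2$. The identities follow. ∎

**From SGD to the flow.** All trajectories below keep their parameters below $d$ and keep $|f_j|,|F_j|$ above $d^{-2}$. In this region the batch gradient is a $\mathrm{poly}(d)$-Lipschitz function of the parameters and of the empirical first and second moments of the two tensors $\sum_p(X_p^{(1)})^{\otimes3}$ and $\sum_p(X_p^{(2)})^{\otimes3}$. Apply Chebyshev's inequality and a union bound over $d^D/\eta$ steps. With probability $1-1/d$, the interpolated iterates follow the population vector field up to an additive error $\zeta$. Taking $C_D$ large makes $\zeta$ smaller than any prescribed power of $1/d$.

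Since $|b_{j\ell}'|\le\mathrm{poly}(d)b_{j\ell}^2+\zeta$, overlaps that start above $\varepsilon/M$ in absolute value keep their signs and stay above $1/\mathrm{poly}(d)$. Each differential estimate below is integrated over polynomial time or has an inverse-polynomial margin. The only Grönwall factor is $e^{O(m)}$. Thus $\zeta$ is absorbed in every estimate, and we omit it. We never compare SGD with an exact solution of (A.2).

## B Initialization and the Race

**Lemma B.1 (balance equation).** Let $(\beta_{jr})_{j\in U,r\in L}$ be positive, with $|U|<m$. The system
$$W_r=1+\sum_{j\in U}\frac{\beta_{jr}W_r^{-3}}{\sum_{i\in L}\beta_{ji}W_i^{-3}}\qquad(r\in L)\tag{B.1}$$
has a unique positive solution, and it lies in $[1,m]^L$. Suppose $\widetilde W>0$ satisfies (B.1) up to factors in $[e^{-\theta},e^\theta]$, with coefficients that also differ from $\beta$ by such factors. Then $|\log(\widetilde W_r/W_r)|\le3\theta$ for all $r$.

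*Proof.* Existence follows from Brouwer's theorem. Choose $r$ maximizing $\widetilde W_r/W_r$. Then $\widetilde W_r/\widetilde W_i\ge W_r/W_i$ for all $i$. So each fraction in the equation for $\widetilde W_r$ is at most $e^{2\theta}$ times the one for $W_r$, and $\widetilde W_r\le e^{3\theta}W_r$. The minimizing index gives the lower bound, and $\theta=0$ gives uniqueness. ∎

**The race.** Give the pair $(j,\ell)$ the threshold $\Theta_{j\ell}=1/(12a_\ell^2b_{j\ell}(0)^4)$. A pair is *live* if neither its neuron nor its feature belongs to an earlier winning pair. The smallest threshold wins round 1. At the end of this round, set $\bar\tau_j=\min\Theta$ and $\bar x_j=0$ for every $j$.

When a round ends and feature $r$ is taken, record for each remaining neuron
$$\beta_{jr}=b_{jr}(0)^6(1-\bar\tau_j/\Theta_{jr})^{-3/2}.$$
Solve (B.1) for the remaining neurons and the taken features. Then run
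$$\bar x_j'=\frac{3\bar c_j}{\bar F_j},\quad\bar\tau_j'=\frac{\bar x_j^3}{\bar F_j},\qquad\text{where}\quad\bar c_j=\Big(\frac3\kappa\sum_r\frac{\beta_{jr}}{W_r^3}\Big)^{1/2},\quad\bar F_j=\frac{(\sum_ra_r^2\beta_{jr})^{1/2}}{\bar c_j}.\tag{B.2}$$
The first live pair with $\bar\tau_j=\Theta_{j\ell}$ wins the next round. A tie is broken lexicographically and stops the race.

**Lemma B.2 (properties at initialization).** With probability $1-O(k^3/M)$:

1. $\varepsilon/M\le|b_{j\ell}(0)|\le M\varepsilon$, $|w_j(0)|^2=1\pm M\varepsilon$, and $|\langle u_i(0),u_j(0)\rangle|\le M\varepsilon$ for $i\ne j$.
2. At the end of each round, every pair that was live in it and did not win has $\bar\tau_j\le(1-2/M)\Theta_{j\ell}$.

*Proof.* Part 1 follows from Chebyshev's inequality and the bounded Gaussian density.

For part 2, fix a round and a pair $(j,\ell)$, and consider the race in which this pair may not win. While the pair is live, that race does not use $b_{j\ell}(0)$. If the pair is live and loses the given round of the true race, the two races agree through that round. Failure therefore puts $\log\Theta_{j\ell}$ in an interval of length $O(1/M)$ determined by the other, independent, overlaps. The density of $\log\Theta_{j\ell}$ is at most $1/8$. Sum over the $m^2k$ choices. ∎

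We work on this event and relabel so that $(n,n)$ wins round $n$. Then $\bar c_j\asymp\varepsilon^3$ and $\bar F_j\asymp1$. At time $\bar t$ after round 1, this gives $\bar\tau_j'\asymp\varepsilon^9\bar t^{\,3}$. By part 2, every later winner must gain $\asymp\varepsilon^{-4}$ on its clock after round 1. Hence
$$\text{rounds }2,\dots,m\text{ end at times }\bar t\asymp\varepsilon^{-13/4},\text{ and at such times }\bar\tau_j'\asymp\varepsilon^{-3/4}.\tag{B.3}$$
By part 1, we can also fix orthonormal $q_j\in\mathcal V^\perp$ with $|u_j(0)-q_j|\lesssim\varepsilon$.

## C Induction and Basic Estimates

### C.1 The Induction

Let $t_0'=0$, $\nu_1=\varepsilon^{1.4}$, and $\nu_n=\varepsilon^{0.6}$ for $n\ge2$. Let $t_n$ be the first time after $t_{n-1}'$ with $|b_{nn}|=\varepsilon^{1/2}$. Let $t_n'$ be the first time after $t_n$ with $V_n=\nu_n$.

Neuron $n$ is *dormant* before $t_n$, *bursting* on $[t_n,t_n']$, and *learned* afterwards. The dormant and learned sets are $U$ and $L$. Feature $\ell$ is *free* before $t_\ell$, where $t_\ell=\infty$ for $\ell>m$. Phase I is $[0,t_1]$, and waiting phase $n$ is $[t_n',t_{n+1}]$ for $1\le n<m$.

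Put $\nu=\nu_1$ before $t_2$ and $\nu=\varepsilon^{0.6}$ afterwards. Put $A=[m]$ before $t_1'$ and $A=[m]\setminus\{1\}$ afterwards. With $z_i=P_{q_i}^\perp u_i$, define
$$\tau_j=\int_0^t\gamma_j,\qquad x_j=\Big(1+12\int_0^t|\lambda_j|\Big)^{1/4},\qquad Z=\sum_{i\in A}|z_i|^2+\frac1\kappa\sum_{j\in A}\sum_{i\notin\{1,j\}}E_{ji}^2 .$$

**Induction C.1.** For $t\le t_m'$:

- **(a)** $|b_{j\ell}|\le M^2\varepsilon$, except for each $b_{nn}$ after $t_{n-1}'$. For dormant $j$, $|b_{j\ell}|\ge\varepsilon/(2M)$.
- **(b)** For dormant $j$, $\int_0^t\gamma_j|s_j|\le\Lambda^{20}/\varepsilon$ and $\frac12\le\rho_jx_j\le2$.
- **(c)** $|E_{ji}|\le\varepsilon^{0.4}$ if $i$ is dormant and $j\ne i$ is not learned. Also $|E_{ji}|\le\varepsilon^{0.1}$ if $i$ is bursting and $j$ is dormant.
- **(d)** $\sum_{r\in L}V_r\le2m\nu$.
- **(e)** Burst 1 has lasted at most $\varepsilon^{-2.85}$, and each later burst at most $\varepsilon^{-1.3}$. During burst $n$, $\rho_n\le2\rho_n(t_n)$.
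- **(f)** $Z\le\varepsilon^{1.8}$ for $t\le t_2$.

Through Appendix F, we work on an arbitrary initial interval on which these bounds hold, and all integrals are restricted to it. We will strictly improve each bound. The induction then follows by continuity.

### C.2 Computing Variables

Write $\lambda^+$ and $\lambda^-$ for the positive and negative parts of $\lambda$.

**Lemma C.2.** All parameters are $O_\Lambda(1)$, and the following hold.

1. For $j\notin L$, $|b_j|^2+3V_j=1\pm\delta$. For $r\in L$, $b_{rr}^2=1+\frac3\kappa\sum_{j\notin L}E_{jr}^2\pm\delta$, $c_r=1\pm\delta$, $\gamma_r\asymp1$ and $|\Phi_r|\lesssim|g_r|$.
2. For $j\in U$, $|F_j|\asymp1$, $|c_j|\lesssim\varepsilon^3$, $\tau_j\lesssim\varepsilon^{-4}$, $x_j\lesssim\varepsilon^{-1/4}$, $|f_j|=(1\pm\delta)\rho_j^3$ and $\gamma_j\asymp x_j^3$.
3. In Phase I, $\int|\lambda_j|\lesssim\varepsilon^{1/2}$. Afterwards, dormant neurons have $x_j\asymp1+\varepsilon^3(t-t_1)$ and $\int_0^t\lambda_j^-\le\delta$. Consequently $t_1\lesssim\varepsilon^{-4}$ and $t-t_1\lesssim\varepsilon^{-13/4}$.
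4. $t_2-t_1\gtrsim\varepsilon^{-13/4}$, so dormant neurons have $\rho_j\asymp\varepsilon^{1/4}$ from $t_2$ on. At all times they satisfy $|\Phi_j-\phi_j|\le\delta\rho_j^3$.

*Proof.* **Part 1.** Summing (A.3) bounds the weights. For $j\notin L$, the off-diagonal entries of column $j$ are $O_\Lambda(\varepsilon^{0.1})$ by (c) and (d). So (A.3) gives the first identity and bounds row $j$. For $r\in L$, use (A.3) and $|F_r-s_r|\lesssim\nu^{1/2}$.

**Part 2.** If $j\notin L$ and $3V_j\ge0.7$, then $\rho_j\ge1/2$ or $\sum_{r\in L}E_{jr}^2\ge\kappa/10$. We also have $|\Phi_j-\phi_j|\le\delta$ and $S_{jr}=E_{jr}s_{rr}+O_\Lambda(\varepsilon^3)$ for $r\in L$. Hence
$$|\Phi_j|+\sum_{r\in L}|S_{jr}|\gtrsim1.\tag{C.1}$$
For dormant $j$, put $e_{jr}=E_{jr}\operatorname{sign}(b_{rr}b_{jr})$. By (a) and (c),
$$\langle F_j,s_j\rangle=\sum_{r\in L}e_{jr}|s_{rr}s_{jr}|+|s_j|^2+O_\Lambda(\varepsilon^{3.1}).\tag{C.2}$$
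Since $\varepsilon^3\lesssim|s_j|\lesssim\varepsilon^{3/2}$, we get $|c_j|\lesssim\varepsilon^3$, and (b) gives $\tau_j\lesssim\varepsilon^{-4}$. Thus $x_j^4\lesssim1/\varepsilon$. The remaining claims follow from $\rho_j\asymp1/x_j$.

**Part 3.** In Phase I, $|c_j|\lesssim\varepsilon^{3/2}|s_j|$, so (b) gives the first claim. For $j\in U$ and $r\in L$, (A.2) gives
$$e_{jr}'=\kappa\gamma_j\big(|s_{rr}s_{jr}|-c_je_{jr}s_{rr}^2+O_\Lambda(\varepsilon^{3.9})\big).$$
This is $\gtrsim\varepsilon^3$ whenever $|e_{jr}|\le\Lambda^{-C}$, for a suitable $C$. Since $|e_{jr}(t_r')|\le\varepsilon^{0.1}$, we always have $e_{jr}\ge-\varepsilon^{0.1}$. Moreover $e_{j1}\gtrsim\min\{1,\varepsilon^3(t-t_1)\}$ once $t-t_1\ge\varepsilon^{-2.95}$. By (C.2), $c_j>0$ from then on, and $c_j\asymp\varepsilon^3$ once $t-t_1\ge\varepsilon^{-3}$.

Now $x_j'\asymp|c_j|$ gives the estimate for $x_j$, and $\int\lambda_j^-\lesssim\varepsilon^{0.05}$. The time bounds follow from part 2 and (e).

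**Part 4.** In waiting phase 1, $|g_{i2}|\lesssim\gamma_i|b_{22}|^3$ for all $i$. Hence $|(b_{22}^{-4})'|\lesssim(1+\varepsilon^3(t-t_1))^3$. Since $b_{22}^{-4}$ must fall by $\gtrsim\varepsilon^{-4}$, the bound on $t_2$ follows.

Learned neurons contribute $O_\Lambda(\varepsilon^{0.9})$ to $\Phi_j$, while $\rho_j^3\gtrsim\varepsilon^{3/4}$. Before $t_1'$ and after $t_2$, every other neuron $i\notin L$ has $\rho_i\lesssim\rho_j$, and (c) applies. Between these times, (f) applies. ∎

## D The Burst Phases

**Lemma D.1.** The following hold during burst $n$, with integrals taken over the burst.

1. The duration is $\lesssim\varepsilon^{-2.8}$ for $n=1$ and $\lesssim\varepsilon^{-5/4}$ for $n\ge2$. Also $\rho_n\le(1+\delta)\rho_n(t_n)$.
2. $\int|g_n|\lesssim\varepsilon^{-0.7}$, $\int\lambda_n^-\le\delta$, and $\int|g_j|\lesssim\varepsilon^{0.15}$ for $j\in U$.
3. For $n=1$, $\int\rho_1^2\lesssim\varepsilon^{-2}$.
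4. For $n\ge2$, $\int|\lambda_nE_{nr}||\Phi_n|\lesssim1$ for $r\in L$, and $E_{ni}$ changes by $O_\Lambda(\varepsilon^{0.45})$ for $i\in U$.

*Proof.* Dormant rows have $|g_j|\lesssim\varepsilon^3$ if $n=1$ and $|g_j|\lesssim\varepsilon^{9/4}$ otherwise. With (e), this proves the claim about them. For $n\ge2$ and $r\in L$, we also have $|\Phi_r|,|\Phi_n-\phi_n|\lesssim\varepsilon^{0.9}$. Put $b=|b_{nn}|$.

**Stage 1: $\varepsilon^{1/2}\le b\le1/2$.** Here (C.1) holds for row $n$, and $S_{nn}=s_{nn}+O_\Lambda(\varepsilon^3)$. Therefore
$$g_{nn}=\gamma_ns_{nn}\big(1-S_{nn}^2/|F_n|^2\pm\delta\big),$$
where the bracket is $\asymp1$. The other rows contribute $O_\Lambda(\varepsilon^{9/4}+\varepsilon^{0.3}b^3)$ to $\sum_jE_{jn}g_{jn}$. Since $1/\gamma_n\asymp\rho_n^3+b^3\lesssim1$, we obtain $b'\asymp\gamma_nb^5$.

Also $|c_n|\lesssim b^6$. Changing variables from $t$ to $b$ gives
$$\int\gamma_n\lesssim\varepsilon^{-2},\qquad\int|g_n|\lesssim\varepsilon^{-1/2},\qquad\int|\lambda_n|\lesssim1.$$
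The stage lasts $\lesssim\rho_n(t_n)^3\varepsilon^{-2}+\varepsilon^{-1/2}$ and ends with $3V_n=3/4\pm\delta$.

**Stage 2: the rest of the burst.** While $3V_n\le0.8$, we have $b\asymp\gamma_n\asymp1$ and $|g_n|\asymp|P_{s_n}^\perp F_n|$. We claim that $|g_n|\gtrsim V_n^{3/2}$.

For $n\ge2$, the coordinates in $L$ and the noise component give
$$\sum_{r\in L}|E_{nr}|+\rho_n^3\lesssim|g_n|+\varepsilon^{1.15}.$$
The claim follows from (c) and $V_n\ge\varepsilon^{0.6}$. For $n=1$, (f) gives $\rho_1^2\asymp V_1$ and $|z_i|\le\delta\rho_i$ for all $i$. The $\phi_i$ are then nearly orthogonal by (A.1), so $|\Phi_1|^2\ge\rho_1^6/2$. This proves the claim.

The sum over other rows in (A.4) is $O_\Lambda(\varepsilon^{1.2}\rho_n^3)$ for $n\ge2$ and $O_\Lambda(\varepsilon^3\rho_1^3)$ for $n=1$. Both are at most $\delta V_n^3$. Thus
$$-V_n'\asymp|g_n|^2\gtrsim V_n^3,$$
and $3V_n\le0.8$ persists. Changing variables to $V_n$, the stage lasts $\lesssim\nu_n^{-2}$, and
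$$\int|g_n|\lesssim\nu_n^{-1/2},\qquad\int V_n^{1/2}|g_n|\lesssim1,\qquad\int V_n\lesssim\nu_n^{-1}.$$

**Remaining claims.** Throughout the burst, $\langle F_n,s_n\rangle=s_{nn}^2+O_\Lambda(\varepsilon^3)$. So $\int\lambda_n^-\lesssim\varepsilon^3\int\gamma_n\le\delta$.

For $n\ge2$ and $i\in U$, we have $|E_{ni}'|\lesssim\varepsilon^3|g_n|+\varepsilon^{3/2}|\lambda_n|$ in stage 1 and $|E_{ni}'|\lesssim\varepsilon^{3/4}|g_n|$ in stage 2. Also $|\lambda_nE_{nr}||\Phi_n|\lesssim\min\{|\lambda_n|,V_n^{1/2}|g_n|\}$. This gives part 4.

For $n=1$, the bound on $\rho_n$ follows from Lemma C.2(1). For $n\ge2$, use
$$(1/\rho_n)'=3\rho_n^{-3}\sum_j\lambda_jE_{jn}\langle\Phi_j,\phi_n\rangle.$$
When $\rho_n\ge\rho_n(t_n)$, we have $\langle\Phi_n,\phi_n\rangle>0$, so this derivative is at least $-O_\Lambda(\lambda_n^-+\varepsilon^{1.2})$. Hence $1/\rho_n$ falls at most $O_\Lambda(\varepsilon^{-0.1})$ below its initial value, which is $\asymp\varepsilon^{-1/4}$. ∎

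## E The Waiting Phases

### E.1 Learned Neurons

**Lemma E.1.** We have $\sum_{r\in L}V_r\le(m+\delta)\nu$, $\int_0^t\sum_{r\in L}|g_r|^2\lesssim\nu$, and $\int_0^t\sum_{r\in L}|\hat g_r|\lesssim\varepsilon^{-0.7}$.

*Proof.* Sum (A.4) over $L$, using $\rho_r^3\lesssim\nu^{3/2}$. There are three kinds of cross terms.

- A dormant row has $|\lambda_j||\Phi_j|\asymp x_j'$. It contributes $O_\Lambda(\varepsilon^{-1/4}\nu^{3/2})\le\delta\nu$ in total.
- A bursting row contributes $O_\Lambda(\nu^{3/2})$, by Lemma D.1(4).
- For distinct $i,r\in L$, coordinate $r$ of $g_i$ gives $|E_{ir}|\lesssim|g_i|+\varepsilon^3$. The cross term is then $O_\Lambda(\nu^{3/2}(|g_i|^2+\varepsilon^6))$. Its first part is absorbed by the negative term, and its second integrates to at most $\delta\nu$.

Each neuron enters $L$ with $V_r\le\nu$. This proves the first two claims.

For the third, Cauchy–Schwarz and (e) bound the contribution of the bursts by $O_\Lambda(\varepsilon^{-0.35})$. Outside the bursts, put $y_r=(E_{ri})_{i\in L\setminus\{r\}}$, $G_r=\sum_{i\in L\setminus\{r\}}E_{ri}s_i$ and
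$$\omega_r=|\Phi_r|^2+|\Phi_r|\max_{i\in L}\rho_i^3+\sum_{i\in U}|E_{ri}||s_i|.$$
By (A.5), $\hat g_r=-\gamma_rP_{S_r}^\perp G_r+O_\Lambda(\omega_r)$. The vectors $S_r$ and $s_i$, for $i\in L\setminus\{r\}$, lie within angle $\delta$ of distinct axes. So $|P_{S_r}^\perp G_r|\asymp|y_r|$. By (A.2), $\frac12(|y_r|^2)'=\kappa\langle\hat g_r,G_r\rangle+O_\Lambda(|y_r|\omega_r)$. Hence
$$|y_r|'\le-\Lambda^{-C}|y_r|+\Lambda^C\omega_r,\qquad|\hat g_r|\lesssim|y_r|+\omega_r.\tag{E.1}$$
Finally, Cauchy–Schwarz and (b) give $\int\omega_r\lesssim\nu+\nu^2\varepsilon^{-13/8}+\nu^{1/2}/\varepsilon\lesssim\varepsilon^{-0.7}$. Integrate (E.1). ∎

Together with (b) and Lemma D.1, this gives
$$\int_0^t\sum_{j\notin U}|\hat g_j|\lesssim\varepsilon^{-0.7},\qquad\int_0^t\sum_j|\hat g_j|\lesssim\varepsilon^{-1}.\tag{E.2}$$

### E.2 The Clock of a Dormant Neuron

**Lemma E.2.** For dormant $j$ and free $\ell$,
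$$\rho_jx_j=1\pm\delta,\qquad3a_\ell\int_0^t\gamma_j|s_{j\ell}|\le\frac{1+\delta}{|b_{j\ell}(0)|},\qquad b_{j\ell}^{-4}=12a_\ell^2(\Theta_{j\ell}-\tau_j)\pm\delta\varepsilon^{-4}.$$

*Proof.* By (A.2),
$$(\rho_j^2)'=-6\lambda_j\langle\Phi_j,\phi_j\rangle+\sum_{i\ne j}\Big(\frac3\kappa(E_{ij}^2)'-6E_{ij}\langle\hat g_i,s_j\rangle\Big).$$
Since $|E_{ij}|\lesssim\varepsilon^{0.3}$, the integral of the sum is $O_\Lambda(\varepsilon^{0.6})\le\delta\rho_j^2$. Subtract this integral from $\rho_j^2$ and call the result $R_j$. Lemma C.2(4) gives $(R_j^{-2})'=12\lambda_j(1\pm\delta)$. The first claim follows from $R_j(0)=1\pm\delta$ and $\int\lambda_j^-\le\delta$.

Next, $y=1/|b_{j\ell}|$ satisfies
$$y'=-3a_\ell^2\gamma_jy^{-3}+O_\Lambda\Big(\varepsilon^{3/2}|\lambda_j|+\varepsilon^{0.3}\sum_i|\hat g_i|\Big).$$
The error integrates to $O_\Lambda(\varepsilon^{-0.7})$. This gives the second claim and $y\lesssim1/\varepsilon$. Multiplying by $4y^3$ and integrating gives the third. ∎

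### E.3 Simultaneous Substitution

Put $t_*=t_1+\varepsilon^{-3.2}$. By (e) and Lemma C.2, this time lies in waiting phase 1. Each dormant clock gains $O_\Lambda(\varepsilon^{-3.8})$ on $[t_1,t_*]$. After $t_*$, dormant neurons satisfy
$$\rho_j\lesssim\varepsilon^{0.2},\qquad\frac3\kappa\sum_{r\in L}E_{jr}^2=1\pm\delta.\tag{E.3}$$
A superscript $L$ denotes restriction to the coordinates in $L$.

**Lemma E.3.** Over each waiting phase, $\int\sum_{j\in U}|g_j^L|\le\delta/\varepsilon$.

*Proof.* Since $|g_j^L|\lesssim\gamma_j\varepsilon^3$, times before $t_*$ contribute $O_\Lambda(\varepsilon^{-0.8})$. For later times, let $h_j=(E_{jr}a_rb_{rr}^3)_{r\in L}$. Then $|h_j|\asymp1$ and $|F_j-h_j|\le\delta$. Define
$$H=\sum_{j\in U}x_j^3\frac{\langle h_j,s_j^L\rangle}{|h_j|},\qquad p_j=\nabla_{h_j}H=\frac{x_j^3}{|h_j|}P_{h_j}^\perp s_j^L .$$
By (C.2) and Lemma E.2, $|g_j^L-p_j|\lesssim\gamma_j(\delta\varepsilon^3+|s_j|^2)$. This integrates to at most $\delta/\varepsilon$.

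Regard $H$ as a function of $t$ and of $y=(E_{jr}/\sqrt\kappa,\ b_{rr})_{j\in U,r\in L}$. By (A.2),
$$E_{jr}'=\kappa\big(g_{jr}s_{rr}\pm\delta\gamma_j\varepsilon^3\big),\qquad b_{rr}'=3a_rb_{rr}^2\sum_{j\in U}E_{jr}g_{jr}+O_\Lambda\Big(\sum_{i\in L}|\hat g_i|\Big).$$
Thus $y'=\nabla_yH+\mathrm{err}$, where $\int|\mathrm{err}|\le\delta/\varepsilon$.

We have $|H|,|\nabla_yH|\lesssim\varepsilon^{9/4}$. Also $\int|\partial_tH|\lesssim\varepsilon^{9/4}$, because $x_j$ is monotone and $s_j^L$ has total variation $O_\Lambda(\varepsilon^3)$ by (E.2). Integrating $H'$ gives $\int|\nabla_yH|^2\le\delta\varepsilon^{5/4}$.

The head coordinates of the gradient show that $|p_j|\lesssim|\nabla_yH|$. By Cauchy–Schwarz,
$$\int|p_j|\lesssim(\varepsilon^{-13/4}\cdot\delta\varepsilon^{5/4})^{1/2}=\delta^{1/2}/\varepsilon.\qquad∎$$

Combine this with (A.2), (E.2) and Lemma D.1(2). Once a feature is taken, its overlaps with all other neurons are frozen:
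$$b_{jr}(t)=(1\pm\delta)\,b_{jr}(t_r)\qquad(j\ne r,\ t\ge t_r).\tag{E.4}$$

### E.4 Noise Correlations

**Lemma E.4.** For $t\le t_2$, $\sqrt Z\lesssim e^{O(m)}\varepsilon^{0.925}$.

*Proof.* For $i\in A$ we have $\rho_i\gtrsim\varepsilon^{0.7}$, so $|z_i|\le\delta\rho_i$. Fix $j\in A$. With sums over $i\notin\{1,j\}$, put
$$Y=\sum_iE_{ji}\phi_i,\qquad K=\sum_i|E_{ji}|\rho_i^2|z_i|,\qquad\Xi=D\phi(u_j)z_j+Y+\sum_iE_{ji}D\phi(u_i)z_i.$$
Apart from the forcing terms listed below, row $j$ contributes $-\lambda_j\langle\phi_j+Y,\Xi\rangle$ to $Z'/2$.

By (A.1), both $|D\phi(u_i)z_i|$ and $|\phi_i-\phi(u_i-z_i)|$ are at most $1.35\rho_i^2|z_i|$. The vectors $\phi(u_i-z_i)$ are exactly orthogonal, and $\langle\phi_j,D\phi(u_j)z_j\rangle=3\rho_j^4|z_j|^2$. Therefore $|\langle\phi_j+Y,\Xi\rangle|\lesssim Z$, and
$$\begin{aligned}\langle\phi_j+Y,\Xi\rangle&\ge3\rho_j^4|z_j|^2+|Y|^2-2.7\rho_j^2|z_j||Y|-2.7\rho_j^3K-1.35|Y|K\\&\ge\sum_i\Big(\tfrac14E_{ji}^2\rho_i^6-3\rho_j^3\rho_i^2|E_{ji}||z_i|\Big).\end{aligned}$$
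The second line uses $1-2.7^2/12>1/3$, $|Y|^2=(1\pm\delta)\sum_iE_{ji}^2\rho_i^6$ and $K\le\delta|Y|$.

Each summand is bounded below by both
$$-9\rho_j^6|z_i|^2/\rho_i^2\qquad\text{and}\qquad-\tfrac32\sqrt\kappa\,\rho_j^3\rho_i^2\big(E_{ji}^2/\kappa+|z_i|^2\big).$$
Use the first bound when $\rho_i\ge\rho_j^{3/4}$ and the second otherwise. The sum is then at least $-C\rho_j^{9/2}Z$, with $C$ independent of $\Lambda$. While $j$ is dormant, (b) gives
$$\int|\lambda_j|\rho_j^{9/2}\le C\int x_j^{-3/2}x_j'=O(1).$$
For $j=1$ during burst 1, the other $\rho_i$ are $1\pm\delta$. The first bound then gives $-C|\Phi_1|^2Z$, and $\int\lambda_1^+|\Phi_1|^2=O(m)$ by (A.4). The negative parts of all the $\lambda_j$ integrate to at most $\delta$. So the total Grönwall factor is $e^{O(m)}$.

Three forcing terms remain in $(\sqrt Z)'$, up to powers of $\Lambda$.

- *Signal terms* $|\hat g_j||s_i|$, for $j\in A$ and $i\notin\{1,j\}$. Either $|s_i|\lesssim\varepsilon^3$, or $i=2$ in waiting phase 1 and $|g_j|\lesssim\varepsilon^{9/4}$. By (E.2) and (b), the integral is $O_\Lambda(\varepsilon^{5/4})$.
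- *Terms containing $E_{j1}$*, for $j\ne1$. These are bounded by $|\lambda_j|\rho_1^2$ before $t_1'$ and by $|\lambda_j|\rho_1^3$ afterwards. In Phase I, $|\lambda_j|\lesssim\varepsilon^3\sum_i|s_i|$, which gives $\varepsilon^2$. In burst 1, $|\lambda_j|\lesssim\varepsilon^3$, and Lemma D.1(3) gives $\varepsilon$. Afterwards we get $\nu_1^{3/2}/\varepsilon=\varepsilon^{1.1}$.
- *Row 1 after $t_1'$*, which contributes $|g_1||E_{1i}|\rho_i^2$. Near-orthogonality gives $|E_{1i}|\rho_i^3\lesssim|\Phi_1|+\rho_1^3\lesssim|g_1|+\nu_1^{3/2}$. By Lemma E.1, the integral is $\lesssim\varepsilon^{-1/4}(\nu_1+\nu_1^2\varepsilon^{-13/8})\lesssim\varepsilon^{0.925}$.

Since $\sqrt{Z(0)}\lesssim\varepsilon$ and $Z$ can only drop at $t_1'$, the lemma follows. ∎

## F At the End of Each Round

**Lemma F.1 (training follows the race).** For dormant $j$ and free $\ell$, $|b_{j\ell}|\le2M^{5/4}\varepsilon$, apart from the exceptions in (a).

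*Proof.* We show inductively that at time $t_n$, for all $j\ge n$,
$$|\tau_j-\bar\tau_j|\le\vartheta_n\varepsilon^{-4},\qquad|x_j-\bar x_j|\le\vartheta_n\varepsilon^{-1/4}.$$
The barred values are taken at the end of round $n$, with $\vartheta_1=\delta$ and $\vartheta_{n+1}=\Lambda^C(\vartheta_n+\delta)$. Since $\Lambda^m\le d^{c_0}$, every $\vartheta_n$ is at most a fixed positive power of $\varepsilon$.

In Phase I, all clocks equal $(1\pm\delta)t$. By Lemma E.2, $\tau_1\le(1+\delta)\Theta_{11}$ throughout this phase, and $\tau_1=(1\pm\delta)\Theta_{11}$ at $t_1$. This is the case $n=1$.

Suppose the claim holds through round $n$, and put $\theta=\vartheta_n+\delta$. Lemma E.2, Lemma B.2(2) and (E.4) give $b_{jr}^6=(1+O_\Lambda(\theta))\beta_{jr}$ for $r\le n<j$.

Since $\gamma_j\gtrsim\varepsilon^9(t-t_1)^3$, Lemma E.3 and Markov's inequality give
$$c_jE_{jr}b_{rr}^3=(1\pm\delta)b_{jr}^3\qquad(j\in U,\ r\in L)$$
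outside a set of times of measure $\delta\varepsilon^{-13/4}$. We include burst $n$ and $[t_1,t_*]$ in this exceptional set.

Outside it, (E.3) gives $c_j^2=(1\pm\delta)\frac3\kappa\sum_rb_{jr}^6/b_{rr}^6$, and $|F_j|=(1\pm\delta)|s_j^L|/|c_j|$. By Lemma C.2(1), the numbers $b_{rr}^2$ then solve (B.1) up to relative error $O_\Lambda(\theta)$. Lemma B.1 yields
$$|c_j|=(1+O_\Lambda(\theta))\bar c_j,\qquad|F_j|=(1+O_\Lambda(\theta))\bar F_j.$$
On the exceptional set we still have $|c_j|\lesssim\varepsilon^3$ and $|F_j|\asymp1$. At all times, Lemma E.2 gives
$$x_j'=(1\pm\delta)\,3|c_j|/|F_j|,\qquad\tau_j'=(1\pm\delta)\,x_j^3/|F_j|.$$

Start round $n+1$ of the race at time $t_n$, and continue (B.2) past the end of that round if necessary. Integrating twice, up to $t_{n+1}$, gives
$$|x_j-\bar x_j|\lesssim\theta\varepsilon^{-1/4},\qquad|\tau_j-\bar\tau_j|\lesssim\theta\varepsilon^{-4}.$$
By Lemma E.2, $\tau_{n+1}/\Theta_{n+1,n+1}$ is at most $1+\delta$, and it equals $1\pm\delta$ at $t_{n+1}$. By (B.3), the waiting phase overruns the round by at most $O_\Lambda(\theta\varepsilon^{-13/4})$, and $t_{n+1}$ lies within this distance of the end of the round. This proves the claim for $n+1$.

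A burst adds only $O_\Lambda(\varepsilon^{-2.85})$ to a dormant clock. By Lemma B.2(2), each pair in the statement therefore has $\tau_j\le(1-1/M)\Theta_{j\ell}$. Apply Lemma E.2. ∎

**Lemma F.2.** Induction C.1 holds, $t_m'\lesssim\varepsilon^{-4}$, and $|b_{j\ell}(t_m')|\le5M^{5/4}\varepsilon$ for $j\ne\ell$.

*Proof.* Lemmas E.1, D.1 and E.4 improve (d), (e) and (f).

**Bound (b).** Lemma E.2 controls $\rho_jx_j$. It also bounds the contribution of each coordinate to $\int\gamma_j|s_j|$ by $\Lambda^2/\varepsilon$ while that feature is free. Feature $j$ is free while neuron $j$ is dormant, so $\tau_j\le2\Theta_{jj}\le\Lambda^6\varepsilon^{-4}$. A taken feature therefore contributes at most $\Lambda^{13}/\varepsilon$. The total is at most $2\Lambda^{14}/\varepsilon$.

**Bound (c).** Before $t_2$, (f) handles the dormant columns other than column 1. For two dormant neurons, in Phase I or after $t_2$,
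$$|E_{ji}'|\lesssim\varepsilon^{3/2}|\hat g_j|+|\lambda_j|\rho_j^3\rho_i^3,$$
which integrates to $O_\Lambda(\varepsilon^{1/2})$. Parts 2 and 4 of Lemma D.1 handle the bursting column and row.

**Bound (a).** The lower bound follows from Lemma E.2 and (E.4). Lemma F.1 gives the upper bound until $\min\{t_j,t_\ell\}$, and (E.4) applies after $t_\ell$. It remains to control $b_{r\ell}$ for $r<\ell$ on $[t_r,t_\ell]$. By (A.2) and (E.2),
$$\frac1{b_{r\ell}(t)}-\frac1{b_{r\ell}(t_r)}=-3a_\ell\int_{t_r}^t\sum_{j\in U}E_{jr}\gamma_js_{j\ell}\ \pm\ \frac\delta\varepsilon.\tag{F.1}$$
We have $|E_{jr}|\le\sqrt\kappa$ by Lemma C.2(1). So Lemma E.2 bounds the right side by $(2m\sqrt\kappa M+\delta)/\varepsilon$. Since $\kappa\le M^{-6}$ and $M\ge Ck^3$, this is at most $1/(4M^{5/4}\varepsilon)$. Hence $|b_{r\ell}|\le4M^{5/4}\varepsilon$ on this interval.

All bounds are strictly improved, and those that begin at a phase boundary hold strictly there. Continuity and the time bounds in Lemma C.2 finish the proof. ∎

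## G The End Phase: Convergence

*Proof of Theorem 3.1.* After $t_m'$, put $V=\sum_rV_r$. We work as long as $V\le2m\varepsilon^{0.6}$ and $|b_{j\ell}|\le M^2\varepsilon$ for $j\ne\ell$.

Now $U$ is empty and the $s_r$ are nearly orthogonal. Hence
$$|g_r|\asymp|P_{s_r}^\perp F_r|\gtrsim|y_r|+|\Phi_r|\gtrsim|y_r|+\rho_r^3.$$
The cross terms in (A.4) are at most $\delta\sum_r|g_r|^2$. Thus $-V'\asymp\sum_r|g_r|^2\gtrsim V^3$, and $V\lesssim(t-t_m')^{-1/2}$.

Inequality (E.1) still holds, now with $\omega_r\lesssim\min\{V^3,\sum_i|g_i|^2\}$. The second of these bounds gives $\int|\hat g_r|\lesssim1$. Each $1/b_{j\ell}$ therefore changes by $O_\Lambda(1)$, so both working assumptions persist up to the horizon. The first bound gives $\|E-I\|_F\lesssim t^{-3/2}$ for $t\ge\Lambda^Cd^2$.

At such times $\rho_j\le\varepsilon$, and (A.3) gives $|w_j|^2=1\pm2M\varepsilon$. This proves the bound on $w_j$. We also have $|\langle s_i,s_j\rangle|\lesssim\varepsilon^3$ for $i\ne j$, which bounds the correlations. Next,
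$$\mathcal L-\mathsf{OPT}\lesssim\sum_j\big(|F_j-s_j|^2+\rho_j^6\big)\lesssim t^{-3/2}.$$

Finally, suppose $a_\ell>M^4a_{\ell+1}$ in the original labels. Lemma B.2(1) then gives $\Theta_{j\ell}<\Theta_{j,\ell+1}$ for every $j$. So each round takes the strongest remaining feature. ∎

## H Learning with a Fast Prediction Head

*Proof of Theorem 3.2.* Take $M=\min\{\log d,(a_1/a_2)^{1/10}\}$. On the event of Lemma B.2, the neuron with the larger $|b_{j1}(0)|$ wins feature 1 in round 1. Call it neuron 1. Since $\Theta_{11}/\Theta_{j2}\le M^{-12}$, Lemma E.2 gives $b_{j2}(t_1)=(1\pm M^{-12})b_{j2}(0)$. Define
$$E_*=\sqrt{\kappa/3}\,\operatorname{sign}\big(b_{11}(0)b_{21}(0)\big),\qquad Q=E_*\,b_{12}(0)/b_{22}(0).$$
The labels and $E_*$ depend only on the overlaps with $v_1$. So $Q$ is $\sqrt{\kappa/3}$ times a standard Cauchy variable, and $\Pr(Q>1)=p(\kappa)$. We discard the event $|Q-1|<M^{-1/2}$, which has probability $o(1)$.

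On $[t_1,t_*]$, the clock $\tau_2$ gains only $O_\Lambda(\varepsilon^{-3.8})$. By Lemma E.2 and (F.1), $b_{22}$ and $b_{12}$ change by factors $1\pm\delta$. So Induction C.1 holds up to $t_*$ for every $Q$. In the rest of waiting phase 1, as long as the induction holds, (E.3) and the proof of Lemma C.2(3) give $E_{21}=E_*\pm\delta$. Comparing (F.1) with the equation for $1/b_{22}$ yields
$$\frac{b_{12}(0)}{b_{12}(t)}=1-Q+Q\,\frac{b_{22}(0)}{b_{22}(t)}+O(M^{-10}).$$

**Success when $Q\le1-M^{-1/2}$.** Since $b_{22}(0)/b_{22}(t)\in(0,1+\delta]$, the right side is at least $M^{-1/2}/2$. Hence $|b_{12}|\le2M^{3/2}\varepsilon$, which strictly improves (a). This replaces the only use of $\kappa\le M^{-6}$, and Appendix G gives recovery.

**Collapse when $Q\ge1+M^{-1/2}$.** By the sign symmetries of the neurons and the features, we may take all four overlaps and $E_*$ positive. Define
$$I_\ell=\frac{E_*}{b_{2\ell}}-\frac1{b_{1\ell}},\qquad R=\rho_1^2+\rho_2^2,\qquad J=\sum_j\lambda_j|\Phi_j|^2.$$
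At $t_*$, both $I_\ell$ are positive and $\asymp1/\varepsilon$, and $R\lesssim\varepsilon^{0.4}$. From $t_*$ on, we use the new hypotheses
$$R\le\varepsilon^{0.3},\qquad|E_{12}|\le\varepsilon^{0.15},\qquad\tfrac12\le I_\ell/I_\ell(t_*)\le2,\qquad b_{1\ell}\ge\varepsilon/(4M).$$
They imply $b_{2\ell}=E_*/(I_\ell+1/b_{1\ell})\asymp\varepsilon$. By (A.3), $E_{21}=E_*\pm\delta$ and $|b_1|^2=2\pm\delta$. Consequently
$$S_{j\ell}\asymp b_{1\ell}^3,\qquad\lambda_1\asymp\gamma_1\asymp1,\qquad\gamma_2\asymp(\varepsilon^3+\rho_2^3)^{-1},\qquad\lambda_2\asymp\varepsilon^3\gamma_2\lesssim1.$$

*The first two hypotheses.* By (A.4), $R$ decreases and $\int J\lesssim\varepsilon^{0.4}$. The matrix $E$ has a bounded inverse, so $R^3\lesssim|\Phi_1|^2+|\Phi_2|^2$. Thus $V_1'\lesssim\lambda_2|\Phi_2|\rho_1^3\lesssim J$, and $|E_{12}|\lesssim\varepsilon^{0.2}$.

*The last two hypotheses.* Let $\Delta=\det(s_1,s_2)$ and
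$$B_\ell=3a_\ell\gamma_2E_{21}S_{2,3-\ell}/|S_2|^2\asymp\gamma_2b_{1,3-\ell}^3.$$
We have $\det(S_2,s_2)=E_{21}\Delta$ and $\det(S_1,s_1)=-E_{12}\Delta$. So (A.5) gives
$$3a_\ell g_{2\ell}=(-1)^\ell B_\ell\Delta+O_\Lambda(J),\qquad|g_{1\ell}|\le\delta B_\ell|\Delta|+O_\Lambda(J).$$
By (A.2),
$$(1/b_{1\ell})'=-(-1)^\ell(1\pm\delta)E_*B_\ell\Delta+O_\Lambda(J),\qquad|I_\ell'|\le\delta B_\ell|\Delta|+O_\Lambda(J).\tag{H.1}$$

Put
$$\Psi=I_1b_{11}-I_2b_{12}=E_*\Big(\frac{b_{11}}{b_{21}}-\frac{b_{12}}{b_{22}}\Big).$$
Factoring a difference of cubes shows that $\Delta$ has the sign of $\Psi$ and that $|\Delta|\asymp\varepsilon^4|\Psi|$. Since $I_\ell b_{1\ell}\gtrsim1$, (H.1) gives
$$\Psi'=-(1\pm\delta)E_*\Delta\sum_\ell I_\ell b_{1\ell}^2B_\ell+O_\Lambda(J/\varepsilon).\tag{H.2}$$

Initially $\Psi\asymp1/\varepsilon$. Until $\Psi$ reaches $\varepsilon^{-0.9}$, its positivity forces $b_{11}\asymp1$, so $B_2\asymp\gamma_2$. By (H.1), $1/b_{12}$ rises by at most $\delta$ in this period, and $\int\gamma_2\Delta\lesssim1/\varepsilon$. Since $\gamma_2\Delta\gtrsim\varepsilon^{3.1}$, the period lasts $O_\Lambda(\varepsilon^{-4.1})$.

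Afterwards, (H.2) keeps $|\Psi|\le2\varepsilon^{-0.9}$. This forces $b_{11}\asymp b_{12}\asymp1$. Integrating the resulting inequality for $|\Psi|'$ gives $\int\gamma_2|\Delta|\lesssim1$ over this second period.

By (H.1), each $I_\ell$ therefore changes by at most $\delta/\varepsilon$ in total. All four hypotheses are strictly improved, so they hold up to the horizon.

*Conclusion.* In the second period, the angle between $s_1$ and $s_2$ is $\lesssim|\Delta|/\varepsilon^3\lesssim\varepsilon^{0.1}$. Moreover,
$$-R'=6J\gtrsim\frac{\varepsilon^3R^3}{\varepsilon^3+R^{3/2}}.$$
So $R$ reaches $\varepsilon^2$ within time $O_\Lambda(\varepsilon^{-4})$, and $R\lesssim t^{-1/2}\lesssim\varepsilon^3$ once $\eta T\ge d^3$. Then $|\phi_j|\le\delta|s_j|$ for both neurons. Hence $f_1,f_2,F_1,F_2$ all lie within angle $\delta$ of $s_1$. This gives the bound on the loss. It also gives the correlation bound, because passing from one view to the full sample changes the relative weight of signal and noise by only a constant factor.

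The two outcomes are disjoint and together have probability $1-o(1)$. ∎

## References

[1] J.-B. Grill et al. Bootstrap your own latent. NeurIPS 2020.

[2] X. Chen, K. He. Exploring simple Siamese representation learning. CVPR 2021.

[3] Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. NeurIPS 2022. arXiv:2205.06226.

[4] Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. arXiv:2102.06810.

[5] X. Wang, X. Chen, S. Du, Y. Tian. Towards demystifying representation learning with non-contrastive self-supervision. arXiv:2110.04947.

[6] Y. Tang et al. Understanding self-predictive learning for reinforcement learning. ICML 2023.

[7] J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028.

[8] M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.

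[9] J. L. De Melo Costa et al. Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344.

[10] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS 2018.

[11] R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573.

[12] G. Ben Arous, C. Gerbelot, V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.

[13] D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

[14] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
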